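# Budget Perceptrons exist exactly when regularizers do

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Hilbert space, budget Perceptrons can be analyzed as regularized gradient methods. We prove a converse. Consider online classification with margin $\gamma\in(0,1)$ in a real Banach space, by a learner that keeps a fixed number of past examples and a fixed number of bits and is otherwise unrestricted. Some such learner makes boundedly many mistakes on each finite sample if and only if the weight vectors have an equivalent uniformly convex norm, that is, the space is superreflexive. In every other space, however close $\gamma$ is to 1, each deterministic learner of this kind errs on *every* round of some infinite sequence drawn from one finite sample of margin $\gamma$. Randomized learners make unboundedly many mistakes in expectation. This happens even in spaces where every such sample can be compressed offline to a bounded number of examples. In infinite-dimensional superreflexive spaces, we show that the least memory (examples plus bits) is $\gamma^{-q+o(1)}$ as $\gamma\to0$, where $q$ is determined by the Rademacher type of the space.

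## 1. Introduction

An online learner that represents its hypothesis by examples must eventually discard some of them. For the kernel Perceptron, several rules for doing so have good guarantees. It is less clear which property of the learning problem makes these rules possible. In this paper we identify the property for large-margin linear classification under an arbitrary norm.

### 1.1. Perceptrons

The Perceptron keeps the sum $\theta$ of the vectors $yx$ over the examples $(x,y)$ that it has misclassified, and it predicts $\operatorname{sign}\langle\theta,x\rangle$. Throughout, $\operatorname{sign}(0)=1$. If the data lie in the unit ball of a Hilbert space and have margin $\gamma$, it makes at most $1/\gamma^2$ mistakes (Novikoff, 1963). For other norms, one passes $\theta$ through a link function derived from a regularizer (Grove et al., 2001).

### 1.2. Norms

Let $X$ be a real Banach space with dual $X^*$. An *example* is a pair $(x,y)$ with $x\in X$, $\|x\|\le1$ and $y=\pm1$. A set of examples has *margin* $\gamma$ if some $u\in X^*$ with $\|u\|\le1$ satisfies $y\langle u,x\rangle\ge\gamma$ on all of them. We always take $0<\gamma<1$. The hinge loss is

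$$L(u;(x,y))=\max(0,\,1-y\langle u,x\rangle/\gamma).$$

Two properties of $X$ are known to govern learning without a budget.

The first is the existence of a regularizer. The space $X$ is *superreflexive* if $X^*$ has an equivalent uniformly convex norm. This agrees with the usual definition by (James, 1972; Enflo, 1972). These are the spaces that have a mistake bound at every margin, and mirror descent attains nearly optimal regret in them (James, 1972; Srebro et al., 2011).

The second is Rademacher type. The space $X$ has *type* $p\in[1,2]$ with constant $\tau$ if, for all finite sequences $z_i\in X$ and independent uniform signs $\epsilon_i$,

$$\mathbb E\Big\|\sum_i\epsilon_iz_i\Big\|\le\tau\Big(\sum_i\|z_i\|^p\Big)^{1/p}. \tag{1}$$

Let $p(X)$ be the supremum of such $p$, and let $q(X)=p(X)/(p(X)-1)$. Batch learning is possible at every margin exactly when $p(X)>1$ (Gurvits, 2001; Mendelson & Schechtman, 2004; see also Ashlagi et al., 2026). Every superreflexive space has $p(X)>1$ (see Pisier, 2016). The converse fails, since James (1978) constructed a nonreflexive space of type 2.

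We say that a finite-dimensional normed space $Y$ *fits in* $X$ if, for every $\rho<1$, there is a linear map $V:Y\to X$ with $\rho\|z\|\le\|Vz\|\le\|z\|$ for all $z$.

### 1.3. Budget

The Forgetron (Dekel et al., 2008) and the Randomized Budget Perceptron (Cavallanti et al., 2007) work in Hilbert space with a budget of about $1/\gamma^2$ stored examples. The Forgetron needs an extra logarithmic factor, which the deterministic algorithm of (Liao et al., 2024) avoids. Sutskever (2009) explained the first two algorithms by one principle: their removal steps amount to $L_2$-regularization with an inexact gradient. This raises the question of whether a regularizer is merely convenient for learning on a budget or is necessary for it.

To answer it, we need a model that does not presuppose the form of the algorithm. Ours is in the spirit of space-bounded learning (Floyd, 1989).

**Definition:** A *$(B,s)$-learner* has a state consisting of a list of at most $B$ examples and a string of $s$ bits. The list is initially empty. In each round the learner receives $x$, predicts, receives $y$, and moves to a new state. Each entry of the new list is either copied from the old list or is $(x,y)$. The prediction and update rules are otherwise arbitrary, are defined on all states, and may use fresh random coins in each round.

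The learner *converges at margin $\gamma$* if, for every finite set $Z$ of examples with margin $\gamma$, there is a finite number $M(Z)$ that bounds its expected number of mistakes on every sequence of elements of $Z$.

For example, the Randomized Budget Perceptron is a $(B,0)$-learner, and the Forgetron is a $(B,s)$-learner once its weights are rounded.

Convergence is much weaker than a mistake bound, because $M(Z)$ may depend on $Z$ in any way. Consider the thresholds $a\mapsto\operatorname{sign}(t-a)$ on the real line. They have no mistake bound, yet a learner that stores only the largest positive example converges on every finite sample. The classical reason that a non-superreflexive space has no mistake bound is that it contains thresholds, so this reason says nothing about budgets. The lower bound of (Dekel et al., 2008) does not settle the question either. It uses a shattered set, and at a fixed margin such sets have bounded size whenever $p(X)>1$.

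The batch setting even suggests that $p(X)>1$ should suffice, since there a bounded statistical dimension gives sample compression of bounded size (Moran & Yehudayoff, 2016; Cai et al., 2026). Our main result, Theorem 2, shows that it does not. If $X$ is not superreflexive, then no $(B,s)$-learner converges at any margin $\gamma<1$.

If $X$ is superreflexive, then Theorem 1 gives a deterministic budget Perceptron that tracks a changing hypothesis. Together these results characterize the spaces that have a budget Perceptron. For infinite-dimensional superreflexive spaces, we also find that the least value of $B+s$ is $\gamma^{-q(X)+o(1)}$ (Theorem 3). Thus the regularizer decides whether a finite budget exists, and the Rademacher type decides its exponent.

## 2. The Perceptron with errors in the updates

We begin with a mistake bound that allows $\theta$ to be perturbed after each update. It plays the role of lemma 1 of (Sutskever, 2009), and its proof is a standard potential argument. We use the following form of the regularizer.

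**Fact 1** (Pisier, 1975)**:**

*If $X$ is superreflexive, then there are a norm $|\cdot|$ on $X$ and constants $C,D\ge1$ and $r\in(1,2]$ such that $\|z\|\le|z|\le D\|z\|$ and*

$$|\theta+z|+|\theta-z|\le2|\theta|+C|z|^r/|\theta|^{r-1}\qquad\text{for all } z \text{ and all }\theta\ne0. \tag{2}$$

For $\theta\neq0$, let $J(\theta)\in X^*$ satisfy $\langle J(\theta),\theta\rangle=|\theta|$ and $\langle J(\theta),z\rangle\le|z|$ for all $z$. Let $J(0)=0$. Our Perceptron predicts $\operatorname{sign}\langle J(\theta),x\rangle$.

**Lemma 1:**

Let $X$ be superreflexive, let $\delta>0$, and let $R=D+(CD^r/\delta)^{1/(r-1)}$.

Let $E_1,\dots,E_M\in X$ be arbitrary errors, and let $E=\sum_i\|E_i\|$.

Let $\theta_1=0$ and $\theta_{i+1}=\theta_i+y_ix_i+E_i$, where each example $(x_i,y_i)$ satisfies $y_i\langle J(\theta_i),x_i\rangle\le0$.

Let $u_1,\dots,u_M$ lie in the unit ball of $X^*$, and let $S=\sum_{i\ge2}\|u_i-u_{i-1}\|$ be their shift.

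Then

$$\gamma\Big(M-\sum_{i=1}^M L(u_i;(x_i,y_i))\Big)\le(1+S)(R+\delta M+DE)+E. \tag{3}$$

**Proof:**

Write $z_i=y_ix_i$ and $\Phi(\theta)=\max(|\theta|,R)$. We claim that $\Phi(\theta_i+z_i)\le\Phi(\theta_i)+\delta$. If $|\theta_i|\le R-D$, then $|\theta_i+z_i|\le R$ and the claim holds. Otherwise we use $|\theta_i-z_i|\ge\langle J(\theta_i),\theta_i-z_i\rangle\ge|\theta_i|$ in eq. 2 and get

$$|\theta_i+z_i|\le|\theta_i|+CD^r/(R-D)^{r-1}=|\theta_i|+\delta .$$

Adding $E_i$ increases $\Phi$ by at most $D\|E_i\|$. Hence $\|\theta_i\|\le R+\delta M+DE$ for all $i\le M+1$. Summation by parts gives

$$\sum_{i=1}^M\langle u_i,z_i\rangle=\langle u_M,\theta_{M+1}\rangle+\sum_{i=2}^M\langle u_{i-1}-u_i,\theta_i\rangle-\sum_{i=1}^M\langle u_i,E_i\rangle ,$$

which is at most the right side of eq. 3. Finally, $\langle u_i,z_i\rangle\ge\gamma(1-L(u_i;(x_i,y_i)))$. ∎

## 3. Bounding the budget

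When there is a regularizer, lemma 1 lets us discard examples as long as the resulting error is a small multiple of $\gamma$ per mistake. Subsection 3.1 does this with as few examples as the type of $X$ allows, up to logarithms.

The lower bound has two steps. In subsection 3.2 we show that every space without a regularizer contains, with almost no loss of margin, all unweighted *votes* of thresholds, with one threshold for each feature.

In subsection 3.3 we show that such votes cannot be learned on a budget. The target is a table of bits. Each example asks for one bit, and its features are computed from the table with a certain hidden part erased. The hidden parts are arranged along nested cycles, so that whatever the learner stores, we can always ask for a bit that is hidden from all of its examples.

A threshold can answer such a question if it reads the table in an order where the requested bit comes before the rest of the hidden part. No single order does this for all examples, because a cycle must be cut somewhere. We therefore use one feature for each way of cutting the cycles. For any given example, almost all the cuts are harmless.

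### 3.1. Spaces with a regularizer

Algorithm 1 stores its mistakes in buffers whose weights are powers of two, and it halves a buffer when it fills. This is the merge-and-reduce scheme of streaming algorithms (Munro & Paterson, 1980; Karnin & Liberty, 2019).

---

**Algorithm 1** The halving Perceptron.

**Input:** examples $(x_1,y_1),\dots,(x_T,y_T)$, buffer parameter $b$, phase length $M_0$.

Start with empty buffers $Q_0,Q_1,\dots$. For $i=1,\dots,T$:

1. Set $\theta=\sum_j2^j\sum_{(x,y)\in Q_j}yx$ and predict $\operatorname{sign}\langle J(\theta),x_i\rangle$.
2. If the prediction is correct, go to the next round. Otherwise append $(x_i,y_i)$ to $Q_0$.
3. While some $Q_j$ holds $2b$ examples, group them into $b$ pairs. Move one example of each pair to $Q_{j+1}$ and discard the other, choosing so as to minimize the norm of the change in $\theta$.
4. If this was the $M_0$-th mistake of the phase, empty all buffers and start a new phase.

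---

Let $X$ be superreflexive and have type $p>1$ with constant $\tau$, and let $q=p/(p-1)$. Take $\delta=\gamma/8$, take $R$ as in lemma 1, and set

$$M_0=\lceil8R/\gamma\rceil,\qquad H=\lceil\log_2M_0\rceil,\qquad b=\lceil(8DH\tau/\gamma)^q\rceil .$$

Consider a phase with $M\le M_0$ mistakes. Halving $Q_j$ changes $\theta$ by $2^j\sum_{i=1}^b\epsilon_i(z_{2i-1}-z_{2i})$, where the $z$'s are the vectors $yx$ in the buffer and the algorithm chooses the signs. By eq. 1, the best choice has norm at most $2^{j+1}\tau b^{1/p}$. The buffer $Q_j$ is halved at most $M/(2^{j+1}b)$ times, and never if $j\ge H$. So the total error of the phase is

$$E\le H\tau b^{-1/q}M\le\gamma M/(8D).$$

It follows that $R+\delta M+DE\le R+\gamma M/4\le4R$. Write $\mathcal L$ and $S$ for the hinge loss and the shift of the comparison vectors on the mistakes of the phase. Lemma 1 gives

$$\gamma(M-\mathcal L)\le R+\gamma M/4+4RS+\gamma M/8,$$

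that is, $\frac58M\le\mathcal L+(1+4S)R/\gamma$.

In a complete phase $R/\gamma\le M/8$, so $\frac12M\le\mathcal L+4SR/\gamma$. At most one phase is incomplete, and the shifts of the phases add up to at most the total shift.

Between rounds, only $Q_0,\dots,Q_H$ can be nonempty, and each holds fewer than $2b$ examples. Their sizes are determined by the number of mistakes in the current phase, which takes $H$ bits to store. Summing over the phases, we get the following.

**Theorem 1:** *Let $X$ be superreflexive and have type $p>1$, and let $q=p/(p-1)$. With the parameters above, Algorithm 1 is a deterministic $(B,s)$-learner with*

$$B=O\big(\gamma^{-q}\log^{q+1}(2/\gamma)\big),\qquad s=O(\log(2/\gamma)).$$

*For every sequence of examples, and every sequence $u_1,\dots,u_T$ in the unit ball of $X^*$ with shift $S$, its number of mistakes $M$ satisfies*

$$\tfrac12M\le\sum_{i=1}^TL(u_i;(x_i,y_i))+(1+4S)\,R/\gamma, \tag{4}$$

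*where $R/\gamma=O(\gamma^{-r/(r-1)})$ and $r$ is as in fact 1. The implied constants depend only on $X$ and $p$.*

The quality $r$ of the regularizer appears in the exponent of the mistake bound, but only in the constant of the budget.

### 3.2. Votes of thresholds

For $t,a\in\{0,\dots,N-1\}^d$, with coordinates indexed by the residues modulo $d$, define

$$\operatorname{vote}(t,a)=\frac1d\sum_\sigma\operatorname{sign}(t_\sigma-a_\sigma).$$

We think of $a$ as a vector of $d$ features and of $t$ as a vector of $d$ thresholds. To realize these votes in $X$ we use the equal-signs-additive sequences of Brunel and Sucheston.

**Fact 2** (Brunel & Sucheston, 1975; 1976; see Ostrovskii & Randrianantoanina, 2017, for this form)**:**

*If $X$ is not superreflexive, then there is a norm on the finitely supported real sequences with three properties. Inserting a zero coordinate does not change the norm. Replacing two adjacent coordinates by their sum does not increase it. Every finite-dimensional subspace fits in $X$.*

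The case $d=1$ of the next lemma is classical: it says that $X$ is not J-convex. The use of long alternating sequences also comes from the works just cited. What we need in addition is that the margin does not deteriorate as $d$ grows.

**Lemma 2:**

Let $X$ be a space that is not superreflexive, let $d,N\ge1$, and let $0<\rho<1$.

Then there are vectors $x(a)\in X$ and $u(t)\in X^*$ of norm at most 1 such that

$$\langle u(t),x(a)\rangle=\rho\cdot\operatorname{vote}(t,a)\qquad\text{for all } t,a\in\{0,\dots,N-1\}^d. \tag{5}$$

**Proof:**

For a finite sequence $F=(F_1,\dots,F_\ell)$, let $[F]$ be the norm from fact 2 of

$$(F_1,\ F_2-F_1,\ \dots,\ F_\ell-F_{\ell-1},\ -F_\ell).$$

This is a norm on $\mathbb R^\ell$, and the resulting space fits in $X$. Repeating an entry of $F$ in place inserts a zero difference, so it leaves $[F]$ unchanged. Deleting an entry adds two adjacent differences, so it does not increase $[F]$.

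Let $\lambda_\ell=[(-1,1,\dots,(-1)^\ell)]$. These numbers are positive, and they are $O(\ell)$ by the triangle inequality. Hence there is an $\ell$ with

$$\lambda_\ell\ge\sqrt\rho\,\lambda_{\ell+d},$$

since otherwise $\lambda_{1+jd}$ would grow exponentially in $j$. Fix this $\ell$, and choose a norming functional $\mu\in\mathbb R^\ell$ for the alternating sequence:

$$\sum_{j=1}^\ell\mu_j(-1)^j=\lambda_\ell,\qquad\Big|\sum_{j=1}^\ell\mu_jF_j\Big|\le[F]\quad\text{for all }F\in\mathbb R^\ell .$$

Let $Y$ be the space of arrays $F(j,i)$ with $1\le j\le\ell+d-1$ and $0\le i<N$. We read an array row by row as a sequence and give it the norm $[\cdot]$. Define

$$F_a(j,i)=(-1)^j\operatorname{sign}(i-a_j),$$

$$U_t(F)=\frac1d\sum_{h=0}^{d-1}(-1)^h\sum_{j=1}^\ell\mu_j\,F(j+h,\,t_{j+h}),$$

where the subscripts of $a$ and $t$ are taken modulo $d$. We make three observations.

- Row $j$ of $F_a$ is a possibly empty run of $(-1)^{j-1}$ followed by a nonempty run of $(-1)^j$. So $F_a$ consists of at most $\ell+d$ runs of alternating signs, and $[F_a]\le\lambda_{\ell+d}$.
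- Each inner sum in $U_t(F)$ applies $\mu$ to a subsequence of $F$. So $|U_t(F)|\le[F]$.
- For each $j$, the index $j+h$ meets every residue modulo $d$ exactly once. So

$$U_t(F_a)=\sum_{j=1}^\ell\mu_j(-1)^j\cdot\frac1d\sum_{h=0}^{d-1}\operatorname{sign}(t_{j+h}-a_{j+h})=\lambda_\ell\operatorname{vote}(t,a).$$

Choose $V:Y\to X$ with $\sqrt\rho\,[F]\le\|VF\|\le[F]$, and let $x(a)=VF_a/\lambda_{\ell+d}$. On $VY$, define $u(t)=(\rho\lambda_{\ell+d}/\lambda_\ell)\,U_t\circ V^{-1}$. The scalar factor is at most $\sqrt\rho$, so this functional has norm at most 1. Extend it to $X$ by the Hahn–Banach theorem. Eq. 5 follows from the third observation. ∎

### 3.3. Spaces without a regularizer

Let $X$ be a space that is not superreflexive. Fix $\gamma<1$ and a $(B,s)$-learner, and set

$$k=B+1,\qquad K=\Big\lceil\frac{4k}{1-\gamma}\Big\rceil,\qquad m=100(s+1)K^3,\qquad n=K^km .$$

Fix the vectors of lemma 2 for $d=K^k$, $N=2^n$ and $\rho=2\gamma/(1+\gamma)$. This is the only property of $X$ that we will use.

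**The sample.** A *cell* is an element $v\in\mathbb Z_K^k$. A *slot* is a pair $(v,i)$ with $1\le i\le m$, so there are $n$ slots. A *target* $\omega$ assigns a sign to each slot.

A cell $v'$ *follows* $v$ if, for some $j$, the two agree in their first $j-1$ coordinates and $v'_j=v_j+1 \pmod K$. No cell follows itself. A slot $(v',i')$ is *hidden from* $(v,i)$ if $v'$ follows $v$, or if $v'=v$ and $i'\ge i$.

We relabel the $d$ features by the elements $\sigma\in\mathbb Z_K^k$. Feature $\sigma$ sorts the slots lexicographically by

$$\big((v_1-\sigma_1)\bmod K,\ \dots,\ (v_k-\sigma_k)\bmod K,\ i\big),$$

with residues in $\{0,\dots,K-1\}$. In this order, it gives them the place values $2^{n-1},\dots,2,1$. Using all the offsets $\sigma$ is an instance of the shifting trick of (Hochbaum & Maass, 1985).

Given a target $\omega$, define the following integers in $\{0,\dots,N-1\}$.

- The threshold $t_\sigma$ is the total place value of the slots where $\omega=1$.
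- The feature $a_\sigma(v,i)$ is the place value of $(v,i)$, plus the total place value of the slots that precede $(v,i)$, are not hidden from it, and have $\omega=1$.

The *example of slot* $(v,i)$ is the vector $x(a(v,i))$ with the label $\omega(v,i)$. The vector does not depend on the values of $\omega$ at slots hidden from $(v,i)$. Let $Z_\omega$ be the set of these examples.

We check that $Z_\omega$ has margin $\gamma$. Fix $(v,i)$, and suppose that $\sigma_j\ne v_j+1$ for every $j$. Then every cell that follows $v$ is sorted after $v$, so no hidden slot precedes $(v,i)$. Therefore $t_\sigma$ and $a_\sigma(v,i)$ have the same binary digits before the digit of $(v,i)$. From that digit on, $a_\sigma(v,i)$ reads $1,0,\dots,0$. Hence

$$\operatorname{sign}(t_\sigma-a_\sigma(v,i))=\omega(v,i).$$

The remaining features form a fraction at most $k/K\le(1-\gamma)/4$ of all features. By eq. 5,

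$$\omega(v,i)\,\langle u(t),x(a(v,i))\rangle\ge\rho\,(1-2k/K)\ge\rho\,\frac{1+\gamma}2=\gamma. \tag{6}$$

**The target.** Call a state *blind to* the cell $v$ if each entry of its list is the example of a slot $(v',i')$ such that $v$ follows $v'$. The bit string may be arbitrary.

**Lemma 3:**

There is a target $\omega$ such that, for every cell $v$ and every state blind to $v$, the learner in that state errs with probability at least $1/4$ on the example of a uniformly random slot of $v$.

**Proof:**

Draw $\omega$ uniformly. Fix a cell $v$, a bit string, and a list of at most $B$ slots whose cells are followed by $v$. Condition on the values of $\omega$ outside $v$. The listed slots lie outside $v$, and every slot of $v$ is hidden from them. So their examples, and hence the state, are now fixed.

Let $e_i\in[0,1]$ be the probability that the learner in this state errs on the example of $(v,i)$. It is a function of $\omega(v,1),\dots,\omega(v,i)$. Given the first $i-1$ of these signs, the vector $x(a(v,i))$ is fixed and its label is uniform. So $e_i$ has conditional mean $1/2$. By the Azuma–Hoeffding inequality,

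$$\Pr\Big[\frac1m\sum_ie_i<\frac14\Big]\le e^{-m/8}.$$

There are at most $K^k2^s(n+1)^B\le2^s(n+1)^k$ choices of the cell, the string and the list. Since $k\le K$ and $K\ge4$, the natural logarithm of this number is at most

$$s+K\big(5+s+(K+3)\ln K\big)\le3(s+1)K^3<m/8 .$$

A union bound completes the proof. ∎

Fix this target. It remains to present examples in an order that keeps the learner blind.

**The sequence.** We give each round a *counter* $c\in\{0,1,2,\dots\}^k$, and in that round we present an example from the cell $c\bmod K$. For the analysis, we *tag* each stored example with the counter of the round in which it was received.

A tag $c'$ is *recent at level $j$* for $c$ if $c$ and $c'$ agree in their first $j-1$ coordinates and $c_j=c'_j+1$. A tag is recent at no more than one level. A round is *clean* if all the tags stored at its start are recent for its counter. If $c'$ is recent for $c$, then $c\bmod K$ follows $c'\bmod K$. So in a clean round the state is blind to the current cell, and lemma 3 applies.

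Suppose first that the learner is deterministic. We show that every round can be made clean and erroneous. The first round, with $c=0$, is clean because the list is empty. In a clean round with counter $c$, lemma 3 provides an example on which the learner errs, and we present it.

After the update, every stored tag either equals $c$ or is recent for $c$. There are at most $k-1$ stored tags, so there is a level $j$ at which none of them is recent. We obtain the next counter by adding 1 to $c_j$. The tags that were recent at a level smaller than $j$ remain recent at that level. All the other tags agree with $c$ in their first $j$ coordinates, so they become recent at level $j$. The next round is therefore clean, and we can continue forever.

For a randomized learner we want a sequence that does not depend on its coins. The next lemma shows that a fixed order of counters already has many clean rounds.

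**Lemma 4:**

Let $k,A\ge1$, and let the counters run through $\{0,\dots,A-1\}^k$ in lexicographic order.

Suppose that a tag can enter the memory only at the end of its own round, and that at most $k-1$ tags are stored at the start of each round.

Then at least $A$ rounds are clean.

**Proof:**

We use induction on $k$. If $k=1$, nothing is stored and all $A$ rounds are clean.

For $k>1$, call the rounds with $c_1=e$ *epoch* $e$. Suppose that at the start of each epoch $e$, all stored tags come from epoch $e-1$. Then the first round of each of the $A$ epochs is clean.

Otherwise, let $e$ be the first epoch that starts with a tag from epoch $e-2$ or earlier. This tag was stored throughout epoch $e-1$. So during epoch $e-1$, at most $k-2$ of the stored tags come from that epoch. Apply the induction hypothesis to the last $k-1$ coordinates of these tags. It gives $A$ rounds of epoch $e-1$ in which all the stored tags from that epoch are recent.

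By the choice of $e$, every other tag stored during epoch $e-1$ comes from epoch $e-2$, and is therefore recent at level 1. So these $A$ rounds are clean. ∎

Use the counters of lemma 4, and in each round present an independent uniformly random slot of the current cell. Whether a round is clean is decided before its slot is drawn. By lemmas 3 and 4, the expected number of mistakes is at least $A/4$. Some fixed choice of the slots does at least as well as the average. We have proved our main result.

**Theorem 2:** *Let $X$ be a real Banach space that is not superreflexive, and let $0<\gamma<1$. For every $(B,s)$-learner there is a set $Z$ of examples with margin $\gamma$ and*

$$|Z|\le100(s+1)\Big\lceil\frac{4(B+1)}{1-\gamma}\Big\rceil^{B+4} \tag{7}$$

*such that the following hold.*

*(a) If the learner is deterministic, there is an infinite sequence of elements of $Z$ on which it errs in every round.*

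*(b) For every integer $A\ge1$ there is a fixed sequence of $A^{B+1}$ elements of $Z$ on which the learner, randomized or not, makes at least $A/4$ mistakes in expectation.*

The size of $Z$ is only linear in $s$. For instance, fix $\gamma$ and allow the learner $\sqrt n$ bits. To converge on all samples of at most $n$ examples in such a space, it still needs $B=\Omega(\log n/\log\log n)$.

### 3.4. The optimal budget

Let $\operatorname{size}_X(\gamma)$ be the least $B+s$ for which some $(B,s)$-learner converges at margin $\gamma$, or $\infty$ if there is none. Theorems 1 and 2 decide when it is finite. To find its exponent we use the standard shattering argument, together with the following fact.

**Fact 3** (Maurey & Pisier, 1976)**:**

*If $X$ is infinite-dimensional, then $\ell_{p(X)}^n$ fits in $X$ for every $n$.*

Let $X$ be infinite-dimensional and superreflexive, and let $\gamma<1/2$. Put $p=p(X)$, $q=q(X)$ and $n=\lfloor(2\gamma)^{-q}\rfloor$. Choose $V:\ell_p^n\to X$ with $\|z\|_p/2\le\|Vz\|\le\|z\|_p$, and let $x_1,\dots,x_n$ be the images of the basis vectors. For any labels $y_i$, the functional $Vz\mapsto\sum_iy_iz_i/(2n^{1/q})$ has norm at most 1 by Hölder's inequality, and it extends to $X$. So every labeling of these points has margin $\gamma$.

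Fix a labeling, and give a convergent learner independent uniformly random examples from it. Its expected total number of mistakes is bounded, so some state has error probability less than $1/(2n)$ on a random example. In this state the learner errs with probability less than $1/2$ on each $x_i$, so the state determines the labeling. There are at most $(2n+1)^B2^s$ states built from these points, which gives

$$B+s\ge n/\log_2(2n+1).$$

In the other direction, Theorem 1 applies with every type exponent strictly between 1 and $p(X)$. Combining these bounds with Theorem 2, we get the following.

**Theorem 3:** *Let $X$ be a real Banach space. If $X$ is superreflexive, then $\operatorname{size}_X(\gamma)$ is finite for every $\gamma\in(0,1)$. Otherwise it is infinite for every $\gamma\in(0,1)$. If $X$ is superreflexive and infinite-dimensional, then*

$$\operatorname{size}_X(\gamma)=\gamma^{-q(X)+o(1)}\qquad\text{as }\gamma\to0. \tag{8}$$

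*The same statements hold if only deterministic learners are allowed.*

### 3.5. Two consequences

Every finite-dimensional space is superreflexive. Even so, Theorem 2 has content in finite dimensions: a memory bound that is independent of the dimension forces a mistake bound that is independent of the dimension.

**Corollary 1:** *For all $B,s$ and all $\gamma,\gamma'\in(0,1)$ there is a finite $M$ with the following property. If a real Banach space, of any dimension, has a $(B,s)$-learner that converges at margin $\gamma$, then it has a deterministic learner with unrestricted memory that makes at most $M$ mistakes on every sequence of margin $\gamma'$.*

**Proof:**

Suppose not, and let $X_j$ be a counterexample for $M=j$. By Littlestone's theorem for partial classes (Littlestone, 1988; Alon et al., 2021), the unit ball of $X_j$ contains a complete binary tree of depth $j$ in which every labeled branch has margin $\gamma'$.

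Let $X$ be the ultraproduct of the $X_j$ along a free ultrafilter. Taking these vectors and their separating functionals coordinatewise gives such trees of every depth in $X$. So no deterministic learner has a mistake bound in $X$ at margin $\gamma'$. By Theorem 1, $X$ is not superreflexive.

Take $d,N,\rho$ as in subsection 3.3. They depend only on $B,s,\gamma$. Apply lemma 2 in $X$ with $\sqrt\rho$ in place of $\rho$. The span of the vectors $x(a)$ is a finite-dimensional subspace of an ultraproduct, so there is a linear map $V$ from it into some $X_j$ with $\sqrt\rho\|z\|\le\|Vz\|\le\|z\|$ (Heinrich, 1980). The vectors $Vx(a)$ and the Hahn–Banach extensions of $\sqrt\rho\,u(t)\circ V^{-1}$ have norm at most 1 and satisfy eq. 5 in $X_j$. Subsection 3.3 now shows that no $(B,s)$-learner converges at margin $\gamma$ in $X_j$, a contradiction. ∎

The second consequence is that a small set of support vectors can exist even though no learner on a budget can find one online.

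**Corollary 2:** *There is a Banach space of type 2 in which the following holds for every $\gamma\in(0,1)$. Every finite sample of margin $\gamma$ has a list of its examples, of length depending only on $\gamma$, from which a fixed rule reconstructs a separator of margin $\gamma/4$. Yet no $(B,s)$-learner converges at margin $\gamma$.*

**Proof:**

Take the nonreflexive space $X$ of (James, 1978). It is not superreflexive, so Theorem 2 gives the second claim.

For the first claim we follow (Moran & Yehudayoff, 2016). The dual $X^*$ also has some type greater than 1 (Giesy, 1966; see Pisier, 2016). Sampling and eq. 1 then give Maurey's lemma in both spaces: there is a $b=b(\gamma)$ such that any convex combination of vectors in the unit ball is within $\gamma/4$ of an average of $b$ of them, with repetitions allowed.

For each list $W$ of $b$ examples with margin $\gamma$, fix a functional $u_W$ that witnesses this margin. Given any distribution on the sample, Maurey's lemma in $X$ provides a list $W$ from the sample with $\mathbb E[y\langle u_W,x\rangle]\ge3\gamma/4$. By the minimax theorem, some convex combination of these $u_W$ has margin $3\gamma/4$ on the whole sample. By Maurey's lemma in $X^*$, an average of $b$ of them has margin at least $\gamma/4$. This average is determined by a list of $b^2$ examples. ∎

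## 4. Conclusions and Discussions

Sutskever (2009) showed that two particular budget Perceptrons work because they regularize. We have shown that, for margin classification in a Banach space, no learner with boundedly many examples and bits can converge unless a uniformly convex regularizer exists. Randomization, nonlinear predictions and unlimited computation do not change this. When the regularizer exists and the space is infinite-dimensional, the exponent of the optimal budget is the one that governs batch learning.

The lower bound concerns learners that store actual examples and finitely many bits. It does not cover weights of unlimited precision or synthetic support vectors. With unrestricted prediction rules, either could encode an unbounded amount of information. We also make no claim about the running time of Algorithm 1, which depends on the cost of evaluating $J$ and of choosing the signs.

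We leave two questions. The first is whether the logarithmic factors in Theorem 1 are needed in some superreflexive space, as they are not in Hilbert space. The second comes from the fact that our votes take intermediate values away from the sample. We do not know whether Theorem 2 has an analogue for everywhere-defined $\pm1$-valued classes of bounded VC dimension.
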